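# A short proof of the oracle inequality for robust reduced-rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reduced-rank regression fits a low-rank coefficient matrix together with a row-sparse matrix of outlying effects. Its main guarantee, due to She and Chen, is an oracle inequality that holds for every design and every penalty dominating the hard-thresholding penalty. The existing proof rests on an entropy integral over low-rank matrices and on an auxiliary nonconvex optimization problem. We give a self-contained proof of about a page that needs neither. Doubling the subspace spanned by the outlying coordinates separates the low-rank part from the outliers, and the hard-thresholding penalty is exactly the cost of rounding small rows at random. The inequality is obtained in full, with explicit constants, for sub-Gaussian noise whose entries may be dependent. The bounds for the constrained and convex estimators follow from the same two lemmas. We also give a short proof of the minimax lower bound that drops the assumption on the condition number of the design.

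## 1 Introduction

Suppose that $m$ responses and $p$ predictors are recorded on each of $n$ subjects and stored in the rows of $Y\in\mathbb R^{n\times m}$ and $X\in\mathbb R^{n\times p}$. When some subjects may be outliers, a convenient model is the mean-shift regression
$$
Y=XB^*+C^*+\mathcal E. \tag{1}
$$
Here $X$ is fixed, $B^*$ holds the coefficients, the nonzero rows of $C^*$ mark the outliers, and $\mathcal E$ is noise. No relation among $n$, $m$ and $p$ is assumed.

Without outliers, least squares under a rank constraint is the reduced-rank regression of Anderson (1951) and Izenman (1975). Its finite-sample theory is due to Bunea et al. (2011). For a single response, She and Owen (2011) obtained robustness by penalizing the mean shifts. She and Chen (2017) combined the two ideas in the problem
$$
\min_{B,C}\ \frac12\|Y-XB-C\|_{\rm F}^2+P(C;\lambda)\quad\text{subject to }\operatorname{rank}(B)\le r, \tag{2}
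$$
where $P(C;\lambda)=\sum_{i=1}^nP(\|c_i\|_2;\lambda)$ and $c_i^{\rm T}$ is the $i$th row of $C$. Their main result, Theorem 3 of that paper, bounds the prediction risk of any global minimizer of (2) with no condition on $X$.

Later work has treated convex estimators (Tan et al., 2018; Thompson, 2020), general losses for a single response (She et al., 2022), and distributed algorithms under a random design (Hu et al., 2026). These papers concern other estimators or other assumptions. The only proof of the oracle inequality for (2) that we know is the original one.

That proof has two imported ingredients. The first is a uniform deviation bound for low-rank matrices whose column spaces vary with the set of outliers (She and Chen, 2017, Lemma 5). Its proof is referred to She (2017), where it is carried out with Dudley's entropy integral and coverings of the Grassmann manifold. The second describes the minimizers of a nonconvex thresholding problem (She and Chen, 2017, Lemma 4), and its proof is referred to She (2012).

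We replace the first ingredient by a choice of projection and the second by a variance calculation. Section 2 explains the two ideas and their sources. Section 3 states the oracle inequality and three companion results. The proofs are in the Appendix, where Sections A.1 and A.2 contain the entire proof of the main theorem.

We use the following notation. Let $[n]=\{1,\dots,n\}$ and $q=\operatorname{rank}(X)$. For a matrix $G$, the Frobenius and spectral norms are $\|G\|_{\rm F}$ and $\|G\|_2$, the column space is $CS(G)$, and the orthogonal projection onto $CS(G)$ is $\mathcal P_G$. The inner product is $\langle G,H\rangle=\operatorname{tr}(G^{\rm T}H)$. We write $\mathcal J(G)$ for the set of indices of the nonzero rows, $J(G)=|\mathcal J(G)|$ for their number, and $\|G\|_{2,1}$ for the sum of the Euclidean norms of the rows. For $\mathcal J\subset[n]$, the matrix $I_{\mathcal J}$ consists of the columns of the $n\times n$ identity indexed by $\mathcal J$. Estimators are taken to be measurable. Our assumption on the noise is the following.

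**Definition 1** (Sub-Gaussian noise). The matrix $\mathcal E$ is sub-Gaussian with scale $\sigma>0$ if $E\exp\langle\mathcal E,G\rangle\le\exp(\sigma^2\|G\|_{\rm F}^2/2)$ for every fixed $G\in\mathbb R^{n\times m}$.

Independent $N(0,\sigma^2)$ entries satisfy the definition with equality. Independence is not required in general.

## 2 Separating Low Rank from Outliers

### 2.1 Motivation

Comparing a minimizer of (2) with a competitor leaves one random term,
$$
\langle\mathcal E,W\rangle,\qquad W=X\Delta+D,\qquad\operatorname{rank}(\Delta)\le2r,
$$
where $\Delta$ and $D$ are the differences of the coefficient matrices and of the outlier matrices. This term must be bounded through $\|W\|_{\rm F}$ and the penalty. The two summands of $W$ cannot be handled one at a time, because they may both be large and nearly cancel.

She and Chen split $W$ into the rows in $\mathcal J=\mathcal J(D)$ and the remaining rows. The second piece has low rank, but its columns lie in the column space of $X$ with the rows in $\mathcal J$ set to zero. That space changes with $\mathcal J$. A union bound on the corresponding spectral norms would multiply the cost $|\mathcal J|\log n$ of choosing $\mathcal J$ by $r$. The entropy calculation is what keeps the two costs additive.

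A second difficulty is that $D$ need not be sparse. A continuous penalty charges little for a large number of very small rows.

### 2.2 The doubled projection and random rounding

We split $W$ with a slightly larger projection,
$$
T_{\mathcal J}=\mathcal P_{\mathcal P_XI_{\mathcal J}}+\mathcal P_{(I-\mathcal P_X)I_{\mathcal J}},\qquad T_\emptyset=0. \tag{3}
$$
Each outlying coordinate vector is replaced by its two components, one in $CS(X)$ and one orthogonal to it. This at most doubles the dimension. In return, $I-T_{\mathcal J}$ removes $D$ and leaves the low-rank part inside $CS(X)$. The single spectral norm $\|\mathcal P_X\mathcal E\|_2$ then controls the low-rank part for every $\mathcal J$.

For the second difficulty, consider the hard-thresholding penalty
$$
P_H(t;\lambda)=\begin{cases}\lambda t-t^2/2,&0\le t<\lambda,\\ \lambda^2/2,&t\ge\lambda.\end{cases}
$$
Stretch a row of length $0<t<\lambda$ to length $\lambda$ with probability $t/\lambda$, and otherwise set it to zero. Its mean is unchanged. Its variance, plus $\lambda^2$ times the probability that it survives, equals
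$$
(\lambda t-t^2)+\lambda t=2P_H(t;\lambda). \tag{4}
$$
A bound in terms of the number of nonzero rows therefore becomes a bound in terms of $P_H$ by averaging.

### 2.3 Connections and scope

The outline of our proof is that of She and Chen (2017): compare objective values, split $W$ orthogonally, pass from counting rows to $P_H$, and use the subadditivity of $P_H$. Our contribution is to carry out the two middle steps by (3) and (4).

The tools themselves are classical. Bounding a low-rank term by $\|\mathcal P_X\mathcal E\|_2$ is the argument of Bunea et al. (2011). The penalized maximum over subspaces comes from model selection (Birgé and Massart, 2001), and we compute its exponential moment by the Gaussian linearization used by Hsu et al. (2012).

Random rounding is a form of Maurey's empirical method (Pisier, 1981). Oliveira (2013) used that method to extend quadratic inequalities from sparse vectors to all vectors, and Rigollet and Hütter (2023) apply it to the approximation term of $\ell_0$ oracle inequalities. Identity (4) is a probabilistic form of a known fact: $t^2/2+P_H(|t|;\lambda)$ is the convex envelope of $t^2/2+(\lambda^2/2)1_{t\ne0}$ (Soubies et al., 2015; Carlsson, 2018). Our lower bound follows the method of Assouad (1983), with the standard prior that places one spike in each block.

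As in She and Chen's Theorem 3, the penalty acts on whole rows. We make no claim about entrywise penalties.

## 3 Nonasymptotic Error Bounds

Throughout, model (1) holds with arbitrary $X$, $B^*$ and $C^*$, and $\mathcal E$ is sub-Gaussian with scale $\sigma$. Prediction error is measured through $M(B,C)=\|XB+C\|_{\rm F}^2$. The penalty is any function with
$$
P(0;\lambda)=0,\qquad P(t;\lambda)\ge P_H(t;\lambda)\quad(t\ge0). \tag{5}
$$
It need not be continuous, monotone or subadditive. Our first result is Theorem 3 of She and Chen (2017), with the constants made explicit.

**Theorem 1.** *Let $\lambda=A\sigma(m+\log n)^{1/2}$ with $A\ge8$, let $P$ satisfy (5), and let $(\hat B,\hat C)$ be a global minimizer of (2). For every $(B,C)$ with $\operatorname{rank}(B)\le r$,*
$$
E\{M(\hat B-B^*,\hat C-C^*)\}\le3M(B-B^*,C-C^*)+5P(C;\lambda)+416\sigma^2(q+m)r+32\sigma^2 .
$$

If $P(t;\lambda)\le\kappa\lambda^2$ for all $t$, then $P(C;\lambda)\le\kappa\lambda^2J(C)$. This gives their Corollary 1.

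**Corollary 1.** *Suppose also that $r\ge1$ and $P(t;\lambda)\le\kappa\lambda^2$ for all $t$. Then, up to a factor depending only on $\kappa$ and $A$,*
$$
E\{M(\hat B-B^*,\hat C-C^*)\}\lesssim\inf_{B,C:\ \operatorname{rank}(B)\le r}\big\{M(B-B^*,C-C^*)+\sigma^2(q+m)r+\sigma^2J(C)(m+\log n)\big\}.
$$

**Remark 1.** For any $1\le s\le n$, the same proof allows $\log n$ in $\lambda$ to be replaced by $\log(n/s)$. The last term in Theorem 1 then becomes $32\sigma^2s$.

**Remark 2.** The two lemmas behind Theorem 1 do not involve the estimator. They apply equally when the number of outliers is constrained, and yield Theorem 4 of She and Chen.

**Theorem 2.** *Let $\varrho\in\{0,\dots,n\}$, and let $(\hat B,\hat C)$ minimize $\|Y-XB-C\|_{\rm F}^2$ subject to $\operatorname{rank}(B)\le r$ and $J(C)\le\varrho$. For every $(B,C)$ meeting these constraints,*
$$
\begin{aligned}
E\{M(\hat B-B^*,\hat C-C^*)\}\le{}&3M(B-B^*,C-C^*)+416\sigma^2(q+m)r\\
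&+64\sigma^2\{\varrho m+\varrho\log(en/\varrho)\}+32\sigma^2,
\end{aligned}
$$
*where $\varrho\log(en/\varrho)=0$ if $\varrho=0$.*

**Remark 3.** To compare these rates with the best possible, take integers $1\le J\le n/2$ and $1\le r\le\min(q,m)$, and put
$$
\mathcal S(r,J)=\{(B,C):\operatorname{rank}(B)\le r,\ J(C)\le J\},\qquad P_o(J,r)=\sigma^2\{r(q+m)+Jm+J\log(en/J)\}.
$$

**Theorem 3.** *If $\mathcal E$ has independent $N(0,\sigma^2)$ entries, then every estimator $(\hat B,\hat C)$ satisfies*
$$
\sup_{(B^*,C^*)\in\mathcal S(r,J)}\operatorname{pr}\{M(\hat B-B^*,\hat C-C^*)\ge P_o(J,r)/504\}\ge1/14 .
$$

She and Chen's Theorem 5 states that the minimax value of $E\,\ell\{M/(\tilde cP_o)\}$ is at least $c$, for any nondecreasing loss $\ell\not\equiv0$ with $\ell(0)=0$. It follows from Theorem 3 on choosing $u$ with $\ell(u)>0$ and setting $\tilde c=1/(504u)$ and $c=\ell(u)/14$. Their assumptions on the condition number of $X$ and on $r(q+m-r)$ are not needed. The rate $P_o(J,r)$ is attained in Theorem 2 with $\varrho=J$, and in Remark 1 with $s=J$ and a bounded penalty.

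The last result is their Theorem 6, for the convex penalty. Here $\|D_{\mathcal J}\|_{2,1}$ is the sum of the norms of the rows of $D$ indexed by $\mathcal J$.

**Theorem 4.** *Fix $(B,C)$ with $\operatorname{rank}(B)\le r$, and let $\mathcal J=\mathcal J(C)$. Suppose that, for some $\vartheta>0$ and $K\ge0$,*
$$
(1+\vartheta)\|D_{\mathcal J}\|_{2,1}\le\|D_{\mathcal J^c}\|_{2,1}+K|\mathcal J|^{1/2}\|(I-\mathcal P)D\|_{\rm F} \tag{6}
$$
*for all $D\in\mathbb R^{n\times m}$ and all orthogonal projections $\mathcal P$ onto subspaces of $CS(X)$ of dimension at most $2r$. Put $a=\max(8,1+2/\vartheta)$. Let $(\hat B,\hat C)$ solve (2) with $P(t;\lambda)=\lambda t$, where $\lambda=A\sigma(m+\log n)^{1/2}$ and $A\ge2a$. Then*
$$
E\{M(\hat B-B^*,\hat C-C^*)\}\le3M(B-B^*,C-C^*)+16K^2\lambda^2J(C)+104a\sigma^2(q+m)r+8a\sigma^2 .
$$

# Appendix

## A Proofs

### A.1 Notation and definitions

The two projections in (3) have ranges inside $CS(X)$ and $CS(X)^\perp$, respectively. Three facts follow.

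- **(T1)** $T_{\mathcal J}$ is an orthogonal projection of rank at most $2|\mathcal J|$.
- **(T2)** $T_{\mathcal J}I_{\mathcal J}=I_{\mathcal J}$, because $T_{\mathcal J}$ fixes both $\mathcal P_XI_{\mathcal J}$ and $(I-\mathcal P_X)I_{\mathcal J}$.
- **(T3)** $T_{\mathcal J}$ maps $CS(X)$ into itself, because the second projection vanishes on $CS(X)$.

Given $1\le s\le n$, define
$$
\tau^2=4\sigma^2\{m+\log(n/s)\},\qquad Z=\max_{\mathcal J\subset[n]}\big(\|T_{\mathcal J}\mathcal E\|_{\rm F}^2-\tau^2|\mathcal J|\big),\qquad R=Z+2r\|\mathcal P_X\mathcal E\|_2^2 .
$$
Theorem 1 needs only $s=1$. For a matrix $D$ with rows $d_i^{\rm T}$, write $P_H(D;\lambda)=\sum_iP_H(\|d_i\|_2;\lambda)$. We abbreviate $\hat M=M(\hat B-B^*,\hat C-C^*)$ and $M_0=M(B-B^*,C-C^*)$.

### A.2 Proof of Theorem 1

Let $\Delta=\hat B-B$, $D=\hat C-C$ and $W=X\Delta+D$. Then $\operatorname{rank}(\Delta)\le2r$ and $\|W\|_{\rm F}^2\le2\hat M+2M_0$. Comparing the objective in (2) at $(\hat B,\hat C)$ and at $(B,C)$, and expanding the squares, gives
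$$
\hat M+2P(\hat C;\lambda)\le M_0+2P(C;\lambda)+2\langle\mathcal E,W\rangle. \tag{7}
$$
The last term is handled by two lemmas, which are proved below.

**Lemma 1.** *Let $a>0$ and $\lambda\ge a\tau$. For every value of $\mathcal E$, every $\Delta$ of rank at most $2r$ and every $D$, the matrix $W=X\Delta+D$ satisfies*
$$
2\langle\mathcal E,W\rangle\le\frac1a\big\{\|W\|_{\rm F}^2+2P_H(D;\lambda)\big\}+aR .
$$

**Lemma 2.** *$E(R)\le52\sigma^2(q+m)r+4\sigma^2s$.*

The function $P_H(\cdot;\lambda)$ is nondecreasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. By the triangle inequality and (5),
$$
P_H(D;\lambda)\le P(\hat C;\lambda)+P(C;\lambda).
$$
Take $s=1$, so that $\lambda\ge4\tau$. Lemma 1 with $a=4$ gives
$$
2\langle\mathcal E,W\rangle\le\tfrac12\{\hat M+M_0+P(\hat C;\lambda)+P(C;\lambda)\}+4R .
$$
Substituting this in (7), we obtain
$$
\hat M+3P(\hat C;\lambda)\le3M_0+5P(C;\lambda)+8R .
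$$
Since $P\ge0$, the theorem follows by taking expectations and applying Lemma 2. ∎

#### Proof of Lemma 1

*Step 1: counting rows.* Let $T=T_{\mathcal J(D)}$. By (T2), $TD=D$, so $(I-T)W=(I-T)X\Delta$. This matrix has rank at most $2r$, and by (T3) its columns lie in $CS(X)$. The singular value decomposition and the Cauchy–Schwarz inequality give $\langle G,H\rangle\le\operatorname{rank}(H)^{1/2}\|G\|_2\|H\|_{\rm F}$ for all $G$ and $H$. Hence
$$
\begin{aligned}
2\langle\mathcal E,W\rangle&=2\langle T\mathcal E,TW\rangle+2\langle\mathcal P_X\mathcal E,(I-T)W\rangle\\
&\le2\|T\mathcal E\|_{\rm F}\|TW\|_{\rm F}+2(2r)^{1/2}\|\mathcal P_X\mathcal E\|_2\|(I-T)W\|_{\rm F}\\
&\le\frac1a\|W\|_{\rm F}^2+a\big(\|T\mathcal E\|_{\rm F}^2+2r\|\mathcal P_X\mathcal E\|_2^2\big).
\end{aligned}
$$
The last line uses $2xy\le ax^2+y^2/a$ and Pythagoras' theorem. Since $\|T\mathcal E\|_{\rm F}^2\le Z+\tau^2J(D)$ and $a\tau^2\le\lambda^2/a$, we have, for every $D$,
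$$
2\langle\mathcal E,X\Delta+D\rangle\le\frac1a\big\{\|X\Delta+D\|_{\rm F}^2+\lambda^2J(D)\big\}+aR. \tag{8}
$$

*Step 2: rounding.* Hold $\mathcal E$, $\Delta$ and $D$ fixed, and put $t_i=\|d_i\|_2$. Define a random matrix $\tilde D$ with independent rows as follows. If $0<t_i<\lambda$, let $\tilde d_i=\lambda d_i/t_i$ with probability $t_i/\lambda$, and $\tilde d_i=0$ otherwise. For every other row let $\tilde d_i=d_i$.

Write $\tilde E$ for the average over this rounding. Then $\tilde E(\tilde D)=D$, and
$$
\tilde E\big(\|\tilde d_i-d_i\|_2^2+\lambda^21_{\tilde d_i\ne0}\big)=2P_H(t_i;\lambda).
$$
Indeed, the left side is $(\lambda t_i-t_i^2)+\lambda t_i$ if $t_i<\lambda$, and $\lambda^2$ otherwise. The cross term between $W$ and $\tilde D-D$ has mean zero, so
$$
\tilde E\big\{\|X\Delta+\tilde D\|_{\rm F}^2+\lambda^2J(\tilde D)\big\}=\|W\|_{\rm F}^2+2P_H(D;\lambda).
$$
Now apply (8) to $\tilde D$ and average. The left side averages to $2\langle\mathcal E,W\rangle$, and $R$ does not depend on the rounding. ∎

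#### Proof of Lemma 2

Let $\Pi$ be an orthogonal projection of rank $d$ on the Euclidean space $\mathbb R^{n\times m}$. Let $G$ have independent standard normal entries and be independent of $\mathcal E$. Integrating over $G$ gives the first equality below, and integrating over $\mathcal E$ by Definition 1 gives the inequality:
$$
E\exp\Big(\frac{\|\Pi\mathcal E\|_{\rm F}^2}{4\sigma^2}\Big)=E\exp\Big(\frac{\langle\mathcal E,\Pi G\rangle}{2^{1/2}\sigma}\Big)\le E\exp\Big(\frac{\|\Pi G\|_{\rm F}^2}4\Big)=2^{d/2}. \tag{9}
$$

By (T1), the map $H\mapsto T_{\mathcal J}H$ is such a projection, with $d\le2m|\mathcal J|$. Bounding the maximum in $Z$ by a sum gives
$$
E\exp\Big(\frac Z{4\sigma^2}\Big)\le\sum_{\mathcal J\subset[n]}\Big(2^me^{-m}\frac sn\Big)^{|\mathcal J|}\le\Big(1+\frac sn\Big)^n\le e^s .
$$
By Jensen's inequality, $E(Z)\le4\sigma^2s$.

Next, let $\mathcal N$ be a maximal $1/2$-separated subset of the unit sphere of $\mathbb R^m$. The open balls of radius $1/4$ about its points are disjoint and lie in a ball of radius $5/4$, so $|\mathcal N|\le5^m$. Every unit vector is within $1/2$ of $\mathcal N$, so $\|\mathcal P_X\mathcal E\|_2\le2\max_{v\in\mathcal N}\|\mathcal P_X\mathcal Ev\|_2$. Applying (9) to the rank-$q$ projections $H\mapsto\mathcal P_XHvv^{\rm T}$ and summing over $v\in\mathcal N$, we get
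$$
E\exp\Big(\frac{\|\mathcal P_X\mathcal E\|_2^2}{16\sigma^2}\Big)\le5^m2^{q/2}\le5^{q+m}.
$$
By Jensen's inequality and $16\log5<26$, we have $E(\|\mathcal P_X\mathcal E\|_2^2)\le26\sigma^2(q+m)$. The two expectation bounds together give the lemma. ∎

### A.3 Proofs of Theorem 2 and Theorem 4

Define $\Delta$, $D$ and $W$ as in Section A.2.

*(i) Theorem 2.* Inequality (7) holds without the penalty terms. Apply Lemma 1 with $s=\max(\varrho,1)$, $a=4$ and $\lambda=4\tau$. Since $2P_H(D;\lambda)\le\lambda^2J(D)\le2\lambda^2\varrho$, we obtain
$$
\hat M\le M_0+\tfrac12(\hat M+M_0+\lambda^2\varrho)+4R,
$$
that is,
$$
\hat M\le3M_0+64\sigma^2\varrho\{m+\log(n/s)\}+8R .
$$
Lemma 2 and $s\le\varrho+1$ finish the proof. ∎

*(ii) Theorem 4.* Take $s=1$, so that $\lambda\ge a\tau$. We have $P_H(D;\lambda)\le\lambda\|D\|_{2,1}$ and $\|C\|_{2,1}-\|\hat C\|_{2,1}\le\|D_{\mathcal J}\|_{2,1}-\|D_{\mathcal J^c}\|_{2,1}$. Thus (7) and Lemma 1 give
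$$
\hat M\le M_0+\frac1a\|W\|_{\rm F}^2+aR+2\lambda\big\{(1+1/a)\|D_{\mathcal J}\|_{2,1}-(1-1/a)\|D_{\mathcal J^c}\|_{2,1}\big\}.
$$
The choice of $a$ ensures that $1+1/a\le(1-1/a)(1+\vartheta)$. Use (6) with $\mathcal P=\mathcal P_{X\Delta}$, for which $(I-\mathcal P)D=(I-\mathcal P)W$. The last term is then at most
$$
2\lambda K|\mathcal J|^{1/2}\|W\|_{\rm F}\le\tfrac18\|W\|_{\rm F}^2+8K^2\lambda^2|\mathcal J| .
$$
Since $a\ge8$ and $\|W\|_{\rm F}^2\le2\hat M+2M_0$, it follows that $\hat M\le3M_0+16K^2\lambda^2|\mathcal J|+2aR$. Now apply Lemma 2. ∎

### A.4 Proof of Theorem 3

One lemma produces all four terms of $P_o(J,r)$.

**Lemma 3.** *Let $Y=\mu+\mathcal E$, where $\mathcal E$ has independent $N(0,\sigma^2)$ entries. Let $H_1,\dots,H_N$ be mutually orthogonal subspaces of $\mathbb R^{n\times m}$. Let each $V_j\subset H_j$ consist of $k\ge2$ matrices with squared Frobenius norm $b^2=\sigma^2(\log k)/2$ and pairwise nonpositive inner products. Then for every estimator $\hat\mu$ there is $\mu\in V_1+\dots+V_N$ such that*
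$$
\operatorname{pr}\big\{\|\hat\mu-\mu\|_{\rm F}^2\ge\sigma^2N(\log k)/56\big\}\ge1/14 .
$$

The set of means $\{XB+C:(B,C)\in\mathcal S(r,J)\}$ contains three linear spaces:

- the matrices $XB$ with $B$ supported on its first $r$ columns, a space of dimension $rq$;
- the matrices $\mu$ whose columns lie in a fixed $r$-dimensional subspace of $CS(X)$, a space of dimension $rm$ (take $B=X^-\mu$, with $X^-$ the pseudoinverse);
- the matrices supported on the first $J$ rows, a space of dimension $Jm$.

In each space choose an orthonormal basis $u_1,\dots,u_N$. The lemma applies with $V_j=\{bu_j,-bu_j\}$ and $k=2$.

For a fourth choice, take $N=J$ disjoint blocks of $k=\lfloor n/J\rfloor\ge2$ rows. Let $V_j$ consist of the matrices whose only nonzero entry equals $b$ and lies in the first column of block $j$. Every element of $V_1+\dots+V_J$ has $J$ nonzero rows, so it is an admissible mean with $B=0$.

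We have $1\le(3/2)\log2$ and, in the fourth case, $\log(en/J)\le\log\{e(k+1)\}\le4\log k$. Hence $P_o(J,r)$ is at most $9\sigma^2$ times the largest of the four values of $N\log k$. Applying Lemma 3 to that choice, with $\hat\mu=X\hat B+\hat C$, proves the theorem. ∎

#### Proof of Lemma 3

Draw $v_j$ uniformly from $V_j$, independently of each other and of $\mathcal E$, and set $\mu=\sum_jv_j$. It suffices to prove the probability bound under this joint law. Let $\hat\mu_j$ be the projection of $\hat\mu$ onto $H_j$, and let $\hat v_j$ be a point of $V_j$ nearest to $\hat\mu_j$, with ties broken by a fixed rule.

Fix $j$, and let $Q$ be the law of $(v_1,\dots,v_N,Y)$ when $v_j$ is omitted from the mean of $Y$. Under $Q$ the data are independent of $v_j$, so $Q(\hat v_j=v_j)=1/k$. The density of the true law with respect to $Q$ is
$$
L=\exp\Big\{\Big\langle v_j,\,Y-\sum_{l\ne j}v_l\Big\rangle\Big/\sigma^2-b^2/(2\sigma^2)\Big\},
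$$
and $E_Q(L^2)=\exp(b^2/\sigma^2)=k^{1/2}$. By the Cauchy–Schwarz inequality, $\operatorname{pr}(\hat v_j=v_j)\le k^{-1/4}<6/7$.

Let $F\in[0,1]$ be the fraction of indices with $\hat v_j\ne v_j$. Then
$$
1/7\le E(F)\le1/14+\operatorname{pr}(F\ge1/14).
$$
Each such index satisfies $\|\hat\mu_j-v_j\|_{\rm F}^2\ge\|\hat v_j-v_j\|_{\rm F}^2/4\ge b^2/2$. By orthogonality, $\|\hat\mu-\mu\|_{\rm F}^2\ge NFb^2/2$, and the lemma follows. ∎

## References

Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* 22, 327–351.

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* 296, 1021–1024.

Birgé, L. and P. Massart (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3, 203–268.

Bunea, F., Y. She, and M. H. Wegkamp (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39, 1282–1309.

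Carlsson, M. (2018). On convex envelopes and regularization of non-convex functionals without moving global minima. arXiv:1811.03439.

Hsu, D., S. M. Kakade, and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, no. 52.

Hu, Z., Y. Gu, and J. Deng (2026). Communication-efficient robust reduced-rank regression for distributed data. arXiv:2612.33796.

Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.* 5, 248–264.

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique.

Rigollet, P. and J.-C. Hütter (2023). High-dimensional statistics. arXiv:2310.19244.

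She, Y. (2012). An iterative algorithm for fitting nonconvex penalized generalized linear models with grouped predictors. *Comput. Statist. Data Anal.* 56, 2976–2990.

She, Y. (2017). Selective factor extraction in high dimensions. *Biometrika* 104, 97–110. arXiv:1403.6212.

She, Y. and K. Chen (2017). Robust reduced-rank regression. *Biometrika* 104, 633–647. Theorem and lemma numbers refer to arXiv:1509.03938.

She, Y. and A. B. Owen (2011). Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.* 106, 626–639.

She, Y., Z. Wang, and J. Shen (2022). Gaining outlier resistance with progressive quantiles: fast algorithms and theoretical studies. *J. Amer. Statist. Assoc.* 117, 1282–1295.

Soubies, E., L. Blanc-Féraud, and G. Aubert (2015). A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM J. Imaging Sci.* 8, 1607–1639.

Tan, K. M., Q. Sun, and D. Witten (2018). Robust sparse reduced rank regression in high dimensions. arXiv:1810.07913.

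Thompson, P. (2020). Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.
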